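\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\lft}{\operatorname{left}}
\newcommand{\rgt}{\operatorname{right}}
\newcommand{\last}{\operatorname{last}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Approximating general min-sum objectives on a faster single machine subject to non-renewable resource constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single machine scheduling in which each job, when it starts, consumes some amount of a non-renewable resource that is supplied at known dates. For objectives such as the total tardiness or the number of late jobs, no finite approximation ratio is possible unless P${}={}$NP. We show that a machine which is faster by a constant factor can remove this obstacle, even though the supplies are neither larger nor earlier.

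For preemptive scheduling with release dates and arbitrary non-decreasing, job-dependent cost functions, we give a polynomial time $O(1)$-speed $O(1)$-approximation algorithm. Without preemption, we obtain the same guarantee in polynomial time for the total weighted flow time. For arbitrary costs without preemption, we obtain it in $2^q$ times polynomial time, where $q$ is the number of supply and release dates. The factor $2^q$ disappears if the longest job is at most a constant times the shortest job, or a constant times the shortest gap between dates. The constants are large.

We also show that one preemptive schedule of speed 13, computed without knowing the supplies, meets given deadlines under every supply plan for which they can be met at unit speed.
\end{abstract}

\section{Introduction}

Two things can delay a job that needs raw material: the machine may be busy, or the material may not have arrived. Approximation algorithms for this setting have been developed for min-max objectives and for the total weighted completion time. The latter measures time from zero, so a guarantee for it says little about how long an order waits, or how late it is. This paper deals with the objectives that do measure these quantities, and more generally with all regular min-sum objectives.

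Formally, a set $\J$ of $n$ jobs must be processed on one machine. Job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$ and a resource requirement $a_j\ge 0$. It also has a non-decreasing cost function $f_j$. At the dates $0=u_1<\dots<u_q$, quantities $\tilde b_\ell\ge0$ of the resource arrive, and together they suffice for all the jobs. These numbers are integers given in binary. We list every release date among the $u_\ell$, with zero supply if necessary.

Job $j$ takes all $a_j$ units from the stock at its start time $S_j\ge r_j$. If preemption is allowed, then $S_j$ is the first time it is processed. Write $a(U)=\sum_{j\in U}a_j$, and similarly for other job parameters. The stock never becomes negative if and only if
\begin{equation}\label{eq:res}
a(\{j: S_j\ge u_\ell\})\ \ge\ D_\ell:=a(\J)-\sum_{\ell'<\ell}\tilde b_{\ell'},\qquad \ell=1,\dots,q .
\end{equation}
We seek a feasible schedule minimizing $\sum_j f_j(C_j)$, where $C_j$ is the completion time of $j$. Special cases are the weighted flow time $\sum w_jF_j$ with $F_j=C_j-r_j$, the weighted tardiness, the weighted number of late jobs, and hard deadlines.

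Already for $q=2$ it is NP-hard to decide whether the total tardiness can be zero, so some relaxation is needed. The standard one gives the algorithm a faster machine. It is not clear that this helps here, because speed does nothing to relax (\ref{eq:res}). A schedule that lacks a single unit of material has to wait for the next supply, however fast the machine is. All our algorithms satisfy (\ref{eq:res}) exactly.

\subsection{Terminology}

We use the three-field notation of \citet{Graham79}, in which $nr$ is the number of non-renewable resources and $pmtn$ allows preemption. The interval $[u_\ell,u_{\ell+1})$ is a \emph{period}, where $u_{q+1}=\infty$.

On a machine of speed $s$, job $j$ takes time $p_j/s$. An \emph{$s$-speed $\kappa$-approximation algorithm} returns a feasible schedule of speed $s$ and cost at most $\kappa\cdot OPT$ whenever the unit-speed optimum $OPT$ is finite. Preemption is allowed either in both schedules or in neither.

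Each $f_j$ maps the non-negative integers to $\mathbb Z_{\ge0}\cup\{\infty\}$ and can be evaluated in polynomial time. For fractional $t$ we put $f_j(t)=f_j(\lceil t\rceil)$. This convention works against the algorithm only, since some optimal unit-speed schedule has integer completion times.

\subsection{Main results}

All the algorithms below are deterministic, and the hidden constants are absolute. With preemption, no assumption on the costs or on the supplies is needed.

\begin{theorem}\label{thm:pmtn}
The problem $1|nr=1,r_j,pmtn|\sum f_j(C_j)$ admits a polynomial time $O(1)$-speed $O(1)$-approximation algorithm.
\end{theorem}

Without preemption, we get the same for flow time objectives.

\begin{theorem}\label{thm:flow}
The problem $1|nr=1,r_j|\sum w_jF_j$ admits a polynomial time $O(1)$-speed $O(1)$-approximation algorithm. More generally, speed $O(1)$ and ratio $O(\gamma^2)$ are attained for $\sum g_j(F_j)$ if the $g_j$ are finite and non-decreasing, and $g_j(2t)\le\gamma g_j(t)$ for all $t$, where $\gamma\ge1$.
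\end{theorem}

For arbitrary costs without preemption, we pay either in running time or in speed. Let $\delta$ be the length of the shortest period.

\begin{theorem}\label{thm:np}
The problem $1|nr=1,r_j|\sum f_j(C_j)$ admits an $O(1)$-approximation algorithm
\begin{enumerate}[(i)]
\item with speed $O(1)$, in $2^q$ times polynomial time;
\item with speed $O(1+p_{\max}/\delta)$, in polynomial time;
\item with speed $O(p_{\max}/p_{\min})$, in polynomial time.
\end{enumerate}
\end{theorem}

One step in the proof of Theorem~\ref{thm:pmtn} does not look at the supplies at all, and gives the following.

\begin{theorem}\label{thm:univ}
Consider one resource, and jobs whose release dates and deadlines can be met by a preemptive unit-speed schedule when the resource is ignored. In polynomial time one can compute a preemptive schedule of speed $13$ that meets them and has the following property. Before any time $t$, it consumes no more of the resource than any unit-speed schedule that meets them.
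\end{theorem}

Theorems~\ref{thm:pmtn}--\ref{thm:np} extend to $\rho$ resources, with the speed and the ratio multiplied by $\rho$ (Section~\ref{sec:multi}). There we also note that, for general costs, neither the speed nor the ratio can be 1, and that the ratio must grow with $\rho$, unless P${}={}$NP. We have not optimized the constants: the constant speeds in the proofs of Theorems~\ref{thm:pmtn}, \ref{thm:flow} and \ref{thm:np}(i) lie between $10^6$ and $10^8$. Table~\ref{tab} compares the results with earlier ones.

\begin{table}[ht]
\caption{Approximation of min-sum objectives on one machine. The running time is polynomial, except for a factor $2^q$ in the last row.}\label{tab}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Problem}&\textbf{Speed}&\textbf{Ratio}&\textbf{Source}\\ \hline\hline
$1|nr=1,q=2|\sum w_jC_j$&1&FPTAS&\citet{Kis15}\\
$1|nr=1,a_j=\bar a,q=const|\sum w_jC_j$&1&FPTAS&\citet{GK20}\\
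$1|nr=1,p_j=0|\sum w_jC_j$&1&PTAS&\citet{BKO20}\\
$1||\sum f_j(C_j)$&1&$4+\varepsilon$&\citet{CMSV17}\\
$1|r_j|\sum w_jF_j$&$O(1)$&$O(1)$&\citet{Bansal07}\\ \hline
$1|nr=1,r_j,pmtn|\sum f_j(C_j)$&$O(1)$&$O(1)$&Theorem~\ref{thm:pmtn}\\
$1|nr=1,r_j|\sum w_jF_j$&$O(1)$&$O(1)$&Theorem~\ref{thm:flow}\\
$1|nr=1,r_j|\sum f_j(C_j)$&$O(1)$&$O(1)$&Theorem~\ref{thm:np}\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Notation}

\begin{tabular}{|l|l|}
\hline
$u_\ell$ & the $\ell^{th}$ date (supply date or release date)\\
$D_\ell$ & total requirement that must start at or after $u_\ell$\\
$\bar p_j$ & \emph{size} of job $j$: the integer power of 2 with $8\bar p_j\le p_j<16\bar p_j$\\
$\lft(W)$, $\rgt(W)$, $|W|$ & endpoints and length of an interval $W$\\
$\W_p$ & the windows for jobs of size $p$ (Section~\ref{sec:windows})\\
$\lambda$, $K$ & the constants $\lambda=4096$ and $K=5\lambda$\\
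\hline
\end{tabular}

\section{Previous work}

Machine scheduling with non-renewable resources goes back to \citet{Carlier84} and \citet{Slowinski84}. For approximation schemes for min-max objectives, see \citet{GK17}. \citet{Gafarov11} prove complexity results for the total tardiness and the number of late jobs. We are not aware of earlier approximation guarantees for these two objectives, or for flow time, in this model.

For $1|nr=1|\sum w_jC_j$, \citet{Kis15} gives an FPTAS when $q=2$. \citet{GK20}, whose paper is our starting point, give an FPTAS for equal requirements and constant $q$, and analyze list scheduling in further special cases. \citet{BKO20} give a PTAS for $p_j=0$, and \citet{HM21} give a 3-approximation for $w_j=a_j$. \citet{GK20} ask for a constant ratio without such restrictions. A (poor) constant follows from Theorem~\ref{thm:flow} by multiplying all start times by the speed. This stretching is of no use for flow time or tardiness.

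Speed augmentation was introduced by \citet{KP00}. Without resources, non-preemptive flow time is NP-hard to approximate within $n^{1/2-\varepsilon}$ \citep{KTW99}, while \citet{Bansal07} obtain an $O(1)$-speed $O(1)$-approximation even with weights. Theorem~\ref{thm:flow} extends their result, and we borrow their idea of accounting in the linear program for the jobs released while another job runs. \citet{ILMT15} need much less speed, but quasi-polynomial time. General cost functions without resources are treated as covering problems by \citet{BP14} and \citet{CMSV17}.

We use the knapsack-cover inequalities as in \citet{Carr00}, and we split the covering constraints into two kinds as in \citet{CGK10}. Rounding by repeated halving comes from discrepancy theory \citep{LSV86}. The difficulty in our problem is that rounding the covering constraints (\ref{eq:res}) may overload the machine. Our contribution consists of three devices that prevent this: the greedy placement in Lemma~\ref{lem:univ}, the two-level halving in Lemma~\ref{lem:halve}, and the thinning step in Lemma~\ref{lem:round}.

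\section{A schedule that does not depend on the supplies}

In this section we prove Theorem~\ref{thm:univ}. Suppose that each job has a length $\pi_j>0$ and an interval $I_j$. The intervals have \emph{density at most $\sigma$} if $\pi(\{j:I_j\subseteq I\})\le\sigma|I|$ for every interval $I$. In that case the preemptive earliest deadline first rule (EDF), run at speed $\sigma$, processes $\pi_j$ units of each job within $I_j$ \citep{Horn74}.

Fix rational lengths $\pi_j$, rational deadlines $d_j$ and a positive integer $\sigma$. A set $U\subseteq\J$ \emph{fits after $t$} if $d_j-\pi_j\ge t$ for all $j\in U$, and $\pi(\{j\in U:d_j\le t+L\})\le\sigma L$ for all $L\ge0$.

\begin{lemma}\label{lem:univ}
In polynomial time one can compute times $t_j\le d_j-\pi_j/4$, possibly negative, such that
\begin{enumerate}[(i)]
\item $a(\{j:t_j\ge t\})\ge a(U)$ for every $t$ and every $U$ that fits after $t$;
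\item the intervals $[t_j,t_j+\pi_j/4]$ have density at most $4\sigma+8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the jobs in non-increasing $a_j/\pi_j$ order. Let $d'_j=d_j-\pi_j/2$ and
\[
V_j(t)=\min_{L\ge0}\bigl\{2\sigma L+\pi(\{i\le j: d'_i>t+L\})\bigr\}.
\]
We have $V_0=0$ and $V_j\le V_{j-1}+\pi_j$. Also $V_j(t)=V_{j-1}(t)$ for $t\ge d'_j$, and
\begin{equation}\label{eq:lip}
0\le V_j(t)-V_j(t')\le2\sigma(t'-t)\qquad\text{for }t\le t'.
\end{equation}
Let $U$ fit after $t$. If $i\in U$ and $d'_i\le t+L$, then $\pi_i/2\le d'_i-t\le L$, so $d_i\le t+2L$. Such jobs have total length at most $2\sigma L$. Hence
\begin{equation}\label{eq:UV}
\pi(\{i\in U:i\le j\})\le V_j(t).
\end{equation}

We choose $t_1,t_2,\dots$ in turn, so that $\Phi_j(t):=\pi(\{i\le j:t_i\ge t\})$ is at least $V_j(t)$ for all $t$. Let
\[
\tau_j=\sup\{t:\Phi_{j-1}(t)<V_j(t)\},\qquad t_j=\tau_j+\pi_j/4 .
\]
The set contains all sufficiently small $t$ and no $t\ge d'_j$, so $\tau_j$ is finite and $t_j\le d_j-\pi_j/4$. For $t>\tau_j$ we have $\Phi_j(t)\ge V_j(t)$ by definition. For $t\le\tau_j$ we have $\Phi_j(t)=\Phi_{j-1}(t)+\pi_j\ge V_{j-1}(t)+\pi_j\ge V_j(t)$. The functions are piecewise linear with $O(n)$ pieces. All the $t_j$ are multiples of $1/(4\sigma\Delta)$, where $\Delta$ is a common denominator of the data. Thus the computation is polynomial.

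Let $\mu_j=a_j/\pi_j-a_{j+1}/\pi_{j+1}\ge0$ for $j<n$, and $\mu_n=a_n/\pi_n$. By (\ref{eq:UV}),
\[
a(\{j:t_j\ge t\})=\sum_j\mu_j\Phi_j(t)\ge\sum_j\mu_j\,\pi(\{i\in U:i\le j\})=a(U),
\]
which is (i).

As $V_j$ is continuous and $\Phi_{j-1}$ is non-increasing, $\Phi_{j-1}(\tau_j)\le V_j(\tau_j)$. For $z>t_j$ we have $\pi_j\le4(z-\tau_j)$, and so (\ref{eq:lip}) gives
\begin{equation}\label{eq:slice}
\Phi_j(\tau_j)-\Phi_j(z)\le\pi_j+V_j(\tau_j)-V_j(z)\le(2\sigma+4)(z-\tau_j).
\end{equation}
Consider the jobs whose intervals lie in $I$, and set $z=\rgt(I)$. All of them have $t_j<z$ and $\tau_j\ge\lft(I)-|I|$. Let $j$ be the one of largest index. By (\ref{eq:slice}), those with $t_i\ge\tau_j$, including $j$, have total length at most $(2\sigma+4)(z-\tau_j)$. Remove them, replace $z$ by $\tau_j$, and repeat. The bounds telescope to at most $(2\sigma+4)\cdot2|I|$, which is (ii).
\end{proof}

To respect the release dates, we define
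\begin{equation}\label{eq:Ij}
I_j=[t_j,t_j+\pi_j/4]\ \text{ if }t_j\ge r_j,\qquad I_j=[r_j,d_j]\ \text{ otherwise.}
\end{equation}
Then $I_j\subseteq[r_j,d_j]$ and $\lft(I_j)\ge t_j$. If the intervals $[r_j,d_j]$ have density at most $\sigma$, then the $I_j$ have density at most $5\sigma+8$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Take $\pi_j=p_j$ and $\sigma=1$, and run EDF at speed 13 on the intervals (\ref{eq:Ij}). In a unit-speed schedule that meets the deadlines, the set of jobs starting at or after $t$ fits after $t$. The claim follows from Lemma~\ref{lem:univ}(i) by taking complements.
\end{proof}

\section{Assigning the jobs to windows}

This section develops the rounding procedure common to Theorems~\ref{thm:pmtn}--\ref{thm:np}. The processing times may be rational here.

\subsection{Windows}\label{sec:windows}

Let $T\ge u_q+p(\J)$ be a power of two of polynomial encoding length. Some optimal schedule ends by $T$. A \emph{dyadic interval} is a set $[i2^g,(i+1)2^g)\subseteq[0,T)$ with integers $i,g$. Its \emph{neighborhood} is the open interval
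\[
N(W)=(\lft(W)-|W|,\ \rgt(W)+|W|),
\]
and $W$ is \emph{free} if $N(W)$ contains no date. For a size $p$, consider the dyadic intervals of length $p$ together with the longer free ones. Let $\W_p$ consist of the inclusion-wise maximal ones. These \emph{windows} partition $[0,T)$, and we order them by time. The windows of job $j$ are those in $\W_{\bar p_j}$. By definition,
\begin{equation}\label{eq:len}
|W|\le\max\{p,\ \lft(W)-u\}\qquad\text{for }W\in\W_p\text{ and every date }u\le\lft(W).
\end{equation}

The dyadic parent of a window $W$ is not free, so some date is at distance less than $4|W|$ from $\lft(W)$. Hence $\W_p$ has at most $8q$ windows of each length, and it can be listed in polynomial time. If $W$ lies within a period, this date can be taken to be an endpoint of that period. So \emph{each period contains at most 16 windows of $\W_p$ of each length}.

An \emph{assignment} $A$ selects a window $A_j$ of each job $j$. It is \emph{proper} if $\bar p(\{j:A_j\subseteq I\})\le2|I|$ for every interval $I$, and $a(\{j:\lft(A_j)\ge u_\ell\})\ge D_\ell$ for every $\ell$.

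\begin{lemma}\label{lem:proper}
For every feasible unit-speed schedule ending by $T$, preemptive or not, there is a proper assignment with $\lft(A_j)\ge r_j$ and $\lft(A_j)+\bar p_j\le C_j$ for all $j$. If the schedule is non-preemptive, then moreover $S_j+p_j/2\in A_j$.
\end{lemma}

\begin{proof}
Run preemptive EDF with release times $S_j$ and deadlines $C_j$. It meets the deadlines, and it leaves a non-preemptive schedule unchanged. Let $M_j$ be the first time at which half of job $j$ is done, and let $A_j$ be the window of $j$ containing $M_j$. Then $\lft(A_j)+\bar p_j\le M_j+p_j/2\le C_j$.

Every date $u\le S_j$ satisfies $u\le\lft(A_j)$. Indeed, either $|A_j|=\bar p_j$ and then $\lft(A_j)>S_j$, or $A_j$ is free and contains no date. This gives $\lft(A_j)\ge r_j$ and, by (\ref{eq:res}), the second condition of properness.

For the first condition, consider the jobs with $A_j\subseteq I$. They have $M_j\in I$. If such a job starts or completes in the closure of $I$, then half of it is processed there. So these jobs have total size at most $|I|/4$. Any other such job starts before $I$ and completes after $I$. There cannot be two of these, since the one of lower priority would not be processed just before its time $M_j$. A single job with $A_j\subseteq I$ has size at most $|I|$.
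\end{proof}

\subsection{Two-level halving}

Suppose that every job has $k=2^h$ \emph{tokens}, each with a position in time and a cost. The jobs are partitioned into \emph{classes}, and each class into \emph{groups}. For $G\subseteq\J$, let $\nu(G,t)$ be $1/k$ times the number of tokens of $G$ at positions at least $t$. Let $G^t$ be the set of jobs of $G$ that have a token before $t$.

The next lemma rounds all the groups accurately without letting their errors accumulate within a class.

\begin{lemma}\label{lem:halve}
In time polynomial in the size of the token list, one can select one token per job, of total cost at most $1/k$ times the cost of all tokens, with the following properties. Let $\nu_0(G,t)$ count the selected tokens of $G$ at positions at least $t$. Then for all $t$,
\begin{enumerate}[(i)]
\item $|\nu_0(G,t)-\nu(G,t)|\le33$ for every group $G$;
\item $\nu_0(\mathcal C^t,t)\ge\frac12\nu(\mathcal C^t,t)-1$ for every class $\mathcal C$.
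\end{enumerate}
\end{lemma}

\begin{proof}
We need two facts about a finite family of intervals, $d(t)$ of which contain the point $t$. First, it can be \emph{balanced}: there are signs $\pm1$ whose sum over the intervals containing any point lies in $\{-1,0,1\}$. To see this, note that the system $0\le z\le1$, $\lfloor d(t)/2\rfloor\le\sum_{e\ni t}z_e\le\lceil d(t)/2\rceil$ is feasible and totally unimodular, and take the signs $2z_e-1$ at a vertex. Second, a minimal subfamily with the same union covers no point more than twice.

In round $i=h,h-1,\dots,1$ we reduce the number of tokens per job from $2^i$ to $2^{i-1}$. Let $\nu_i$ be defined like $\nu$ for the tokens present at the start of the round, with the factor $2^{-i}$. Sort the tokens of each job and pair them consecutively. A pair at positions $v\le v'$ has the \emph{span} $(v,v']$. We give each pair a sign, and keep its later token for $+1$ and its earlier token for $-1$. Let $\chi(G,t)$ be the sum of the signs of those spans of $G$ that contain $t$. Then
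\[
\nu_{i-1}(G,t)=\nu_i(G,t)+2^{-i}\chi(G,t).
\]

Put $\theta_i=2i(i+1)$. In each group, do the following $\theta_i$ times: remove a minimal subfamily of the remaining spans that has the same union as all of them. Call the removed spans \emph{thin}. A point lies in at most $2\theta_i$ thin spans of the group. If it lies in a span of the group that is not thin, then it lies in at least $\theta_i$ thin ones.

Balance the non-thin spans of each group separately. Balance the thin spans of each class together. The bounds below also hold if all the signs are reversed, and we take the cheaper of the two signings. It keeps at most half of the total cost, which yields the cost bound.

For a group, $|\chi(G,t)|\le2\theta_i+1$. Since $\sum_{i\ge1}(2\theta_i+1)2^{-i}=33$, we get (i).

For a class $\mathcal C$, let $d$ be the number of its spans containing $t$. At most $d/\theta_i$ of its groups have a non-thin span containing $t$, so $|\chi(\mathcal C,t)|\le1+d/\theta_i$. Each of the $d$ spans belongs to a job of $\mathcal C^t$ and has a token at position at least $t$. Thus $\chi(\mathcal C^t,t)=\chi(\mathcal C,t)$ and $d\le2^i\nu_i(\mathcal C^t,t)$, whence
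\[
\nu_{i-1}(\mathcal C^t,t)\ge(1-1/\theta_i)\,\nu_i(\mathcal C^t,t)-2^{-i}.
\]
Since $\sum_{i\ge1}1/\theta_i=1/2$, we get (ii).
\end{proof}

\subsection{The rounding lemma}

Let a cost $c_{jW}\in\mathbb Z_{\ge0}\cup\{\infty\}$ be given for each job $j$ and each of its windows $W$. We use fractional assignments $x_{jW}\ge0$ that satisfy
\begin{equation}\label{eq:load}
\sum_j\sum_{W\subseteq I}\bar p_jx_{jW}\le2|I|\qquad\text{for every interval }I.
\end{equation}
A \emph{block} $Q$ is a set of consecutive windows of one family $\W_p$, and it concerns only the jobs of size $p$. Write $x(Q)$ for the sum of $x_{jW}$ over these jobs and over $W\in Q$. If $\W_p$ is partitioned into blocks, then $\last(W)$ denotes the left endpoint of the last window in the block of $W$.

\begin{lemma}\label{lem:round}
Suppose that a proper assignment of cost $\Gamma^*<\infty$ exists. In polynomial time one can compute $x\ge0$ satisfying (\ref{eq:load}), and a non-empty set $\Hs_j$ of windows of each job $j$, with
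\[
\sum_j\sum_{W\in\Hs_j}c_{jW}\le K\Gamma^*,
\]
such that the following holds. Given any partition of each $\W_p$ into blocks, one can compute in polynomial time an assignment $Z$ such that
\begin{enumerate}[(a)]
\item $Z_j$ belongs to $\bigcup_i\Hs_i$, and lies weakly between the first and the last window of $\Hs_j$;
\item at most $K(x(Q)+1)$ jobs are assigned to each block $Q$;
\item $a(\{j:\last(Z_j)\ge u_\ell\})\ge D_\ell$ for every $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the linear program.}
Let $y_j(t)=\sum_{W:\lft(W)\ge t}x_{jW}$. For an integer $\Gamma\ge0$, we require $x\ge0$, $\sum_Wx_{jW}=1$, $x_{jW}=0$ if $c_{jW}>\Gamma$, total cost at most $\Gamma$, and (\ref{eq:load}). It suffices to impose (\ref{eq:load}) for the intervals between window endpoints. We add the knapsack-cover inequalities
\begin{equation}\label{eq:kc}
\sum_{j\notin E}\min\{a_j,D_\ell-a(E)\}\,y_j(u_\ell)\ge D_\ell-a(E)
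\end{equation}
for all $\ell$ and all $E\subseteq\J$ with $a(E)<D_\ell$. For $\Gamma\ge\Gamma^*$ the proper assignment is a solution. Given $x$, define
\[
m_j=\max\{t:y_j(t)\ge1/\lambda\},\quad E_\ell=\{j:m_j\ge u_\ell\},\quad R_\ell=D_\ell-a(E_\ell).
\]
As in \citet{Carr00}, run the ellipsoid method, but check (\ref{eq:kc}) only for the sets $E_\ell$ of the current point. In polynomial time it either finds a point that passes all the checks, or proves the full system infeasible. Binary search yields such a point $x$ for some $\Gamma\le\Gamma^*$.

Call an index $\ell$ with $R_\ell>0$ \emph{heavy} if $\sum_{j\notin E_\ell,\,a_j\ge R_\ell}y_j(u_\ell)\ge1/2$, and \emph{light} otherwise. By (\ref{eq:kc}), a light index satisfies
\begin{equation}\label{eq:light}
\sum_{j\notin E_\ell,\ a_j<R_\ell}a_jy_j(u_\ell)\ge R_\ell/2 .
\end{equation}

\emph{Step 2: three assignments.}
Let $k$ be the smallest power of two that is at least the number of variables; in particular $k\ge n$. For $i=1,\dots,k$, token $i$ of job $j$ is its last window $W$ with $y_j(\lft(W))\ge i/(\lambda k)$. This token has position $\lft(W)$ and cost $c_{jW}$, and $x_{jW}>0$.

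The earliest token of $j$ is at $m_j$, and exactly $\min\{k,\lfloor\lambda ky_j(t)\rfloor\}$ of its tokens are at positions at least $t$. Hence $j$ has at most $\lambda k\sum_{W\in Q}x_{jW}+1$ tokens in any block $Q$. Applying this to single windows, all the tokens together cost at most $k(\lambda+1)\Gamma$.

Apply Lemma~\ref{lem:halve} twice. In the first application, the jobs of each size form a class with a single group; call the resulting assignment $B$. In the second, the classes are $\mathcal C_g=\{j:2^g\le a_j<2^{g+1}\}$ for $g\ge0$, together with $\{j:a_j=0\}$, and each class is divided into groups by size; call the result $X$. Both assignments cost at most $(\lambda+1)\Gamma$. By Lemma~\ref{lem:halve}(i) at the two ends of a block $Q$, each of them puts at most
\begin{equation}\label{eq:count}
\lambda\sum_{j\in G}\sum_{W\in Q}x_{jW}+67
\end{equation}
jobs of any one of its groups $G$ into $Q$. Also, $\lft(B_j)\ge m_j$ for all $j$.

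Let $\ell$ be light and $t=u_\ell$. Then $\mathcal C_g^t=\mathcal C_g\setminus E_\ell$. These jobs have $y_j(t)<1/\lambda$, so $\nu(\mathcal C^t_g,t)\ge\lambda\sum_{j\in\mathcal C_g^t}y_j(t)-1$. By Lemma~\ref{lem:halve}(ii) and (\ref{eq:light}),
\begin{equation}\label{eq:surplus}
\begin{split}
a(\{j\notin E_\ell:\lft(X_j)\ge t\})&\ge\sum_{g:\,2^g<R_\ell}2^g\Bigl(\frac\lambda2\sum_{j\in\mathcal C_g^t}y_j(t)-\frac32\Bigr)\\
&\ge(\lambda/8-3)R_\ell=509R_\ell .
\end{split}
\end{equation}

For the heavy indices we use the \emph{priority line cover} problem. There, points on a line have demands, and intervals have supplies and costs. Each point must lie in a chosen interval whose supply is at least its demand. \citet[Theorems 3 and 5]{CGK10} show that one can find in polynomial time a cover of cost at most twice that of any fractional cover.

Take the points $u_\ell$ with demands $R_\ell$ for heavy $\ell$. For each $x_{jW}>0$, take the interval $(m_j,\lft(W)]$ with supply $a_j$ and cost $c_{jW}$. The values $\min\{1,2x_{jW}\}$ form a fractional cover, so we find a cover of cost at most $4\Gamma$. Let $Y_j$ be the last window chosen for $j$, or $B_j$ if there is none. Then
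\begin{equation}\label{eq:heavy}
\text{for each heavy $\ell$, some $j\notin E_\ell$ has $a_j\ge R_\ell$ and $\lft(Y_j)\ge u_\ell$.}
\end{equation}
Set $\Hs_j=\{B_j,X_j,Y_j\}$. The total cost is at most $(2\lambda+6)\Gamma\le K\Gamma^*$.

\emph{Step 3: thinning.}
Now let the blocks be given. Both $X$ and $Y$ may put too many jobs into a block. For $A\in\{X,Y\}$ we define an assignment $A'$ as follows.
\begin{enumerate}[1.]
\item If $A_j$ is not in a later block than $B_j$, let $A'_j=B_j$.
\item Otherwise, if $A=X$ and $X$ puts more than 134 jobs of the group of $j$ into the block of $X_j$, let $X'_j=X_j$.
\item For each block $Q$, the remaining jobs with $A_j\in Q$ form a list $\Ls_Q$, sorted in non-decreasing $\lft(B_j)$ order. A \emph{record} is a job whose requirement exceeds that of every job before it in the list. The last record keeps its window $A_j$. Every other record receives the window $B_{j'}$ of the next record $j'$. Every other job $j$ of the list receives $B_j$.
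\end{enumerate}
Let $Z_j$ be the later of $X'_j$ and $Y'_j$.

In rule 3, the window $B_{j'}$ is not earlier than $B_j$, and it precedes $Q$. Hence $A'_j$ is never earlier than $B_j$, and (a) holds.

For (b), note that $B$ puts at most $\lambda x(Q)+67$ jobs into $Q$ by (\ref{eq:count}). Each of these jobs passes its window to at most one other job in $X'$, and to at most one in $Y'$. A group to which rule 2 applies has at most $2\lambda\sum_{j\in G}\sum_{W\in Q}x_{jW}$ jobs in $Q$ under $X$, again by (\ref{eq:count}). Finally, there are at most two last records. The total is at most
\[
3(\lambda x(Q)+67)+2\lambda x(Q)+2\le K(x(Q)+1).
\]

For (c), fix $t=u_\ell$. Say that $j$ \emph{counts} in $A'$ if $\last(A'_j)\ge t$; then also $\last(Z_j)\ge t$. All the jobs of $E_\ell$ count. So we may assume $R_\ell>0$, and we must find counting jobs outside $E_\ell$ of total requirement at least $R_\ell$.

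Let $\Ls_Q^t$ be the prefix of $\Ls_Q$ formed by the jobs with $\lft(B_j)<t$. These prefixes are disjoint from each other and from $E_\ell$. Consider a job with $\lft(A_j)\ge t$. If it lies in none of the prefixes, then it counts. If it lies in $\Ls^t_Q$, let $j^*$ be the last record in this prefix. Then $j^*$ has the largest requirement in $\Ls_Q^t$. Moreover, $j^*$ counts: it either stays in $Q$, or receives $B_{j'}$ for a job $j'$ beyond the prefix.

If $\ell$ is heavy, this observation and (\ref{eq:heavy}) give a job outside $E_\ell$ that counts in $Y'$ and has requirement at least $R_\ell$. If $\ell$ is light, take $A=X$. By rule 2, each list has at most 134 jobs of each class. Summing a geometric series over the classes gives $a(\Ls_Q^t)\le134\cdot3a_{j^*}=402a_{j^*}$. By (\ref{eq:surplus}), the jobs outside $E_\ell$ that count in $X'$ have total requirement at least $509R_\ell/402>R_\ell$.
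\end{proof}

\section{Approximation of $1|nr=1,r_j,pmtn|\sum f_j(C_j)$}

We use Lemma~\ref{lem:round} to choose deadlines for which each resource constraint can be satisfied on its own. Lemma~\ref{lem:univ} then satisfies all of them at once.

\begin{proof}[Proof of Theorem~\ref{thm:pmtn}]
Apply Lemma~\ref{lem:round} with the costs
\begin{equation}\label{eq:cost}
c_{jW}=f_j(\lft(W)+\bar p_j)\ \text{ if }\lft(W)\ge r_j,\qquad c_{jW}=\infty\ \text{ otherwise.}
\end{equation}
By Lemma~\ref{lem:proper} we may take $\Gamma^*\le OPT$. Let $d_j=\bar p_j+\max_{W\in\Hs_j}\lft(W)$. Then $\sum_jf_j(d_j)\le K\cdot OPT$.

Fix a date $u=u_\ell$, and partition each $\W_p$ as follows. The windows with $\lft(W)<u$ form one block. For $g=0,1,\dots$, the block $Q_{pg}$ consists of the windows with
\[
2^gp\le\lft(W)+p-u<2^{g+1}p .
\]
Let $Z$ be the resulting assignment, and let $U_\ell=\{j:\lft(Z_j)\ge u\}$. For these blocks $\last(W)\ge u$ if and only if $\lft(W)\ge u$, so $a(U_\ell)\ge D_\ell$ by (c). By (a), we have $r_j\le\lft(Z_j)\le d_j-\bar p_j$. In particular, $U_\ell$ contains every job with $r_j\ge u$.

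The jobs of $U_\ell$ with $d_j\le u+L$ are assigned to blocks $Q_{pg}$ with $2^gp\le L$. By (\ref{eq:len}), all the windows of these blocks lie in $[u,u+4L]$. By (b) and (\ref{eq:load}), the total size of these jobs is at most
\[
K\sum_{p,g:\,2^gp\le L}p\,(x(Q_{pg})+1)\le K(8L+4L).
\]
Thus $U_\ell$ fits after $u_\ell$ for $\pi_j=\bar p_j$ and $\sigma=12K$. Since each release date is one of the $u_\ell$, it also follows that the intervals $[r_j,d_j]$ have density at most $\sigma$.

Apply Lemma~\ref{lem:univ}, and run EDF on the intervals (\ref{eq:Ij}). As $p_j<16\bar p_j$, speed $16(5\sigma+8)$ suffices. Every job starts no earlier than $\max\{r_j,t_j\}$ and completes by $d_j$. Lemma~\ref{lem:univ}(i), applied to the sets $U_\ell$, gives (\ref{eq:res}).
\end{proof}

\section{Approximation of $1|nr=1,r_j|\sum w_jF_j$}

Without preemption, a running job holds up the jobs released in the meantime. We include this delay in the cost of its window.

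\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $f_j(t)=g_j(t-r_j)$ for $t\ge r_j$; the weighted flow time has $\gamma=2$. The inequality $g_j(2t)\le\gamma g_j(t)$ survives rounding the arguments up, since $\lceil2t\rceil\le2\lceil t\rceil$. Add to (\ref{eq:cost}) the term
\[
\beta(W)=\sum_{i:\,r_i\in N(W)}g_i(|W|),
\]
which is zero for free windows.

Let $A$ be the assignment of Lemma~\ref{lem:proper} for an optimal schedule. If $r_i\in N(A_j)$, then $A_j$ is not free, so $|A_j|=\bar p_j$. Job $j$ runs for at least $4\bar p_j$ on both sides of its midpoint, which lies in $A_j$. Hence $S_j<r_i<C_j-2\bar p_j$, and the flow time of $i$ exceeds $|A_j|$. For each $i$ there is at most one such $j$. Therefore $\sum_j\beta(A_j)\le OPT$, and Lemma~\ref{lem:round} applies with $\Gamma^*\le2\,OPT$.

Let $\mathcal P$ be the set of inclusion-wise maximal members of $\bigcup_j\Hs_j$. They are dyadic, hence pairwise disjoint. For each size $p$ and each $P\in\mathcal P$, the windows of $\W_p$ contained in $P$, if any, form a block. All other windows are blocks by themselves. Let $Z$ be the resulting assignment.

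By (a), each $Z_j$ lies in some $P\in\mathcal P$. The jobs with $Z_j\subseteq P$ form the \emph{batch} of $P$. By (b) and (\ref{eq:load}), its total size is at most $K(2|P|+\sum_{p\le|P|}p)\le4K|P|$. At speed $128K$ it therefore takes time at most $|P|/2$. Process the batches from left to right, starting the batch of $P$ as early as possible, but not before $\rgt(P)$. Then $S_j\ge\last(Z_j)\ge r_j$, and the schedule is feasible by (c).

Consider a job $j$ in the batch of $P$. Among the batches up to that of $P$, take the last one that starts exactly at the right endpoint of its interval, and call this interval $P'=[t,t+L)$. The batches from $P'$ to $P$ run without a gap. So the batch of $P$ ends at a time $C$ with
\[
\rgt(P)\le C\le t+L+\tfrac12(\rgt(P)-t).
\]
This implies $\rgt(P)\le t+2L$, and then $C_j\le C\le t+2L$. We distinguish two cases.

\smallskip\noindent\emph{Case 1: $r_j\le t-L$.} Then $C_j-r_j\le3(t-r_j)\le3(\lft(Z_j)-r_j)$, so $j$ costs at most $\gamma^2f_j(\lft(Z_j))$.

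\smallskip\noindent\emph{Case 2: $r_j>t-L$.} Since $r_j<\rgt(P)\le t+2L$, we have $r_j\in N(P')$. Also $C_j-r_j\le3L$. So $j$ costs at most $\gamma^2g_j(L)$, which is $\gamma^2$ times its term in $\beta(P')$.

\smallskip
By (a), the total cost is at most
\[
\gamma^2\Bigl(\sum_jf_j(\lft(Z_j))+\sum_{P\in\mathcal P}\beta(P)\Bigr)\le\gamma^2\sum_j\sum_{W\in\Hs_j}c_{jW}\le2K\gamma^2\,OPT .\qedhere
\]
\end{proof}

\section{Approximation of $1|nr=1,r_j|\sum f_j(C_j)$}

Call a non-preemptive schedule \emph{aligned} if no interval $(S_j,C_j)$ contains a date.

\begin{lemma}\label{lem:aligned}
Suppose that a feasible aligned unit-speed schedule ends by $T$ and has cost $\Gamma<\infty$. Then a feasible non-preemptive schedule of speed $16\cdot68K$ and cost at most $K\Gamma$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Use the costs (\ref{eq:cost}), but set $c_{jW}=\infty$ unless $W$ lies within a period. In the assignment of Lemma~\ref{lem:proper}, each $A_j$ is free or is contained in $(S_j,C_j)$. So this assignment costs at most $\Gamma$.

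Apply Lemma~\ref{lem:round} with every window a block by itself, and let $d_j=\lft(Z_j)+\bar p_j$. By (a), each $Z_j$ lies within a period, $\lft(Z_j)\ge r_j$, and $\sum_jf_j(d_j)\le K\Gamma$.

Process the jobs assigned to the $\ell^{th}$ period from time $u_\ell$ on, in non-decreasing $d_j$ order. By (\ref{eq:len}), those with $d_j\le u_\ell+L$ have windows of length at most $L$ inside $[u_\ell,u_\ell+2L]$. For each size, the period contains at most 16 windows of each length. By (b) and (\ref{eq:load}), these jobs have total size at most
\[
K\Bigl(4L+16\sum_{L'\le L}\ \sum_{p\le L'}p\Bigr)\le68KL,
\]
where $L'$ and $p$ run over powers of two. So at the stated speed each job completes by $d_j\le u_{\ell+1}$. Every job starts in the period of its window. Hence the release dates are respected, and (c) gives (\ref{eq:res}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
(i) Take an optimal schedule ending by $T$. For each job $j$ such that $(S_j,C_j)$ contains a date, let $u'$ and $u''$ be the first and the last such date. Delete the dates strictly between them, and postpone their supplies and releases to $u''$.

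Now divide all processing times by 3. Start each of these jobs at the beginning of the longest of $[S_j,u']$, $[u',u'']$ and $[u'',C_j]$, and start every other job at $S_j$. The new schedule is aligned and costs at most $OPT$. It is feasible, because no job starts earlier than before, and no date has been postponed beyond an original start time.

The algorithm tries every set of retained dates that includes $u_1$ and $u_q$. For each set, it postpones supplies and releases to the next retained date, and applies Lemma~\ref{lem:aligned} with processing times $p_j/3$. It returns the cheapest feasible schedule found. The speed is $3\cdot16\cdot68K$.

(ii) Divide the processing times by $\max\{1,p_{\max}/\delta\}$, which does not increase the optimum. Now no interval $(S_j,C_j)$ contains two dates, so no date is deleted in (i). It suffices to try the set of all dates.

(iii) Take the intervals $I_j$ from the proof of Theorem~\ref{thm:pmtn}. Completing the jobs within them costs at most $K$ times the preemptive optimum, which is at most $OPT$. With respect to the lengths $p_j$ they have density at most $s=16(60K+8)$, and $|I_j|\ge\bar p_j/4>p_{\min}/64$. Run non-preemptive EDF at speed $s'=s+64p_{\max}/p_{\min}$, making each job available at $\lft(I_j)$.

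Suppose that $j$ completes after $z=\rgt(I_j)$. Call a job \emph{urgent} if its interval ends by $z$. Let $t\le\lft(I_j)$ be the earliest time such that, at every moment of $[t,C_j)$, some urgent job is available and unfinished. During $[t,C_j)$ the machine is busy. Apart from at most one job started earlier, it processes only jobs whose intervals lie in $[t,z]$. Thus $s'(z-t)<p_{\max}+s(z-t)$, contradicting $z-t>p_{\min}/64$.
\end{proof}

\section{Several resources and lower bounds}\label{sec:multi}

Suppose that there are $\rho$ resources. In Lemma~\ref{lem:round}, impose (\ref{eq:kc}) for all of them. Keep one assignment $B$, and construct $X$, $Y$ and $Z$ separately for each resource. Let $\Hs_j$ contain $B_j$ and all the windows $X_j$ and $Y_j$. Giving each job the latest of its $\rho$ windows $Z_j$ proves the lemma for all the resources at once, with $\rho K$ in place of $K$. This extends Theorem~\ref{thm:flow} and Theorem~\ref{thm:np}(i) and (ii).

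In the proof of Theorem~\ref{thm:pmtn}, define the sets $U_\ell$ of each resource from its own assignment $Z$, so that still $\sigma=12K$. Apply Lemma~\ref{lem:univ} once per resource, and use the latest of the $\rho$ times $t_j$ in (\ref{eq:Ij}). The density is at most $\rho(4\sigma+8)+\sigma$. Hence in Theorem~\ref{thm:pmtn} and Theorem~\ref{thm:np}(iii), too, the speed and the ratio grow by a factor of at most $\rho$.

The following limits come from standard reductions, which we include for completeness.

\begin{proposition}
Unless P${}={}$NP, the following hold for polynomial time algorithms, with or without preemption, even if $q=2$.
\begin{enumerate}[(i)]
\item At unit speed and with one resource, no finite ratio is attainable for the total tardiness or for the number of late jobs.
\item At any speed and with one resource, ratio 1 is not attainable for the weighted number of late jobs.
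\item At any speed and with $\rho$ part of the input, ratio $(1-\varepsilon)\ln\rho$ is not attainable for the number of late jobs, for any fixed $\varepsilon>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given a PARTITION instance with numbers $e_j$ of sum $2M$, let $p_j=a_j=e_j$. Supply $M$ units at time 0 and $M$ units at time $M$, and let all due dates be $2M$. The machine can avoid idling if and only if the jobs started before $M$ can have total length exactly $M$. So the optimum is zero exactly for the yes-instances.

For (ii) and (iii), let $p_j=1$, and let $u_2=n$ be the common due date. At any speed, the jobs starting at or after $u_2$ are late, and they must cover $D_2$ for each resource. Conversely, for any such covering set, all the other jobs can be on time at unit speed. With one resource this is the minimum knapsack problem. With one resource per element, one job per set, 0--1 requirements and $D_2=1$, it is SET COVER, which is NP-hard to approximate within $(1-\varepsilon)\ln\rho$ \citep{DS14}.
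\end{proof}

\section{Conclusion}

With a constant speed-up and unchanged supplies, every regular min-sum objective can be approximated within a constant factor in the preemptive model. So can the weighted flow time in the non-preemptive model. For arbitrary costs without preemption, we could not obtain constant speed and polynomial time together on all instances. By the proof of Theorem~\ref{thm:np}, it would suffice to find a good set of retained dates efficiently. It is also open whether speed $1+\varepsilon$ suffices in Theorem~\ref{thm:pmtn}, and whether the dependence on the number of resources can be made logarithmic.

\begin{thebibliography}{99}

\bibitem[Bansal et~al.(2007)]{Bansal07}
Bansal, N., Chan, H.-L., Khandekar, R., Pruhs, K., Schieber, B., \& Stein, C. (2007). Non-preemptive min-sum scheduling with resource augmentation. In \emph{Proc.\ FOCS 2007}.

\bibitem[Bansal and Pruhs(2014)]{BP14}
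Bansal, N., \& Pruhs, K. (2014). The geometry of scheduling. \emph{SIAM Journal on Computing, 43}.

\bibitem[B\'erczi et~al.(2020)]{BKO20}
B\'erczi, K., Kir\'aly, T., \& Omlor, S. (2020). Scheduling with non-renewable resources: Minimizing the sum of completion times. In \emph{Proc.\ ISCO 2020}. arXiv:1911.12138.

\bibitem[Carlier(1984)]{Carlier84}
Carlier, J. (1984). \emph{Probl\`emes d'ordonnancement \`a contraintes de ressources: algorithmes et complexit\'e}. Th\`ese d'\'etat, Universit\'e Paris 6.

\bibitem[Carr et~al.(2000)]{Carr00}
Carr, R.~D., Fleischer, L.~K., Leung, V.~J., \& Phillips, C.~A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In \emph{Proc.\ SODA 2000}.

\bibitem[Chakrabarty et~al.(2010)]{CGK10}
Chakrabarty, D., Grant, E., \& K\"onemann, J. (2010). On column-restricted and priority covering integer programs. In \emph{Proc.\ IPCO 2010}. Theorem numbers refer to arXiv:1003.1507.

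\bibitem[Cheung et~al.(2017)]{CMSV17}
Cheung, M., Mestre, J., Shmoys, D.~B., \& Verschae, J. (2017). A primal-dual approximation algorithm for min-sum single-machine scheduling problems. \emph{SIAM Journal on Discrete Mathematics, 31}.

\bibitem[Dinur and Steurer(2014)]{DS14}
Dinur, I., \& Steurer, D. (2014). Analytical approach to parallel repetition. In \emph{Proc.\ STOC 2014}.

\bibitem[Gafarov et~al.(2011)]{Gafarov11}
Gafarov, E.~R., Lazarev, A.~A., \& Werner, F. (2011). Single machine scheduling problems with financial resource constraints: Some complexity results and properties. \emph{Mathematical Social Sciences, 62}.

\bibitem[Graham et~al.(1979)]{Graham79}
Graham, R.~L., Lawler, E.~L., Lenstra, J.~K., \& Rinnooy Kan, A.~H.~G. (1979). Optimization and approximation in deterministic sequencing and scheduling: A survey. \emph{Annals of Discrete Mathematics, 5}.

\bibitem[Gy\"orgyi and Kis(2017)]{GK17}
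Gy\"orgyi, P., \& Kis, T. (2017). Approximation schemes for parallel machine scheduling with non-renewable resources. \emph{European Journal of Operational Research, 258}.

\bibitem[Gy\"orgyi and Kis(2020)]{GK20}
Gy\"orgyi, P., \& Kis, T. (2020). New complexity and approximability results for minimizing the total weighted completion time on a single machine subject to non-renewable resource constraints. arXiv:2004.00972.

\bibitem[Hashimoto and Mizuno(2021)]{HM21}
Hashimoto, S., \& Mizuno, S. (2021). A 3-approximation list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource and total weighted completion time criterion. arXiv:2105.04735.

\bibitem[Horn(1974)]{Horn74}
Horn, W.~A. (1974). Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly, 21}.

\bibitem[Im et~al.(2015)]{ILMT15}
Im, S., Li, S., Moseley, B., \& Torng, E. (2015). A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In \emph{Proc.\ SODA 2015}.

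\bibitem[Kalyanasundaram and Pruhs(2000)]{KP00}
Kalyanasundaram, B., \& Pruhs, K. (2000). Speed is as powerful as clairvoyance. \emph{Journal of the ACM, 47}.

\bibitem[Kellerer et~al.(1999)]{KTW99}
Kellerer, H., Tautenhahn, T., \& Woeginger, G.~J. (1999). Approximability and nonapproximability results for minimizing total flow time on a single machine. \emph{SIAM Journal on Computing, 28}.

\bibitem[Kis(2015)]{Kis15}
Kis, T. (2015). Approximability of total weighted completion time with resource consuming jobs. \emph{Operations Research Letters, 43}.

\bibitem[Lov\'asz et~al.(1986)]{LSV86}
Lov\'asz, L., Spencer, J., \& Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics, 7}.

\bibitem[S{\l}owi\'nski(1984)]{Slowinski84}
S{\l}owi\'nski, R. (1984). Preemptive scheduling of independent jobs on parallel machines subject to financial constraints. \emph{European Journal of Operational Research, 15}.

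\end{thebibliography}

\end{document}
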